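# A WEYL LAW FOR HEAT KERNEL REGRESSION FROM EXACT LABELS ON SMALL SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the learning curve of the Gaussian random field whose covariance is the heat kernel, at a fixed time $t$, of a closed connected smooth Riemannian manifold $\mathcal M$ of dimension $d$. Suppose that the field is observed without noise at $n$ independent points, whose common law gives no mass to sets of Hausdorff dimension at most $d-1$. We prove that the largest posterior variance on $\mathcal M$ is almost surely $\exp(-(\kappa+o(1))n^{2/d})$, where $\kappa$ depends only on $t$, $d$ and the volume of $\mathcal M$. No placement of the labels has a better exponent. Random labels confined to an arbitrarily small ball therefore predict the whole field with the optimal exponent. The threshold $d-1$ is sharp on every manifold. Our main tool is a Remez inequality for sums of Laplace eigenfunctions, which we prove for all sets of dimension greater than $d-1$ without assuming that the metric is analytic.

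***Index Terms***— regression, Gaussian random field, heat kernel, learning curve, Remez inequality, propagation of smallness

## 1. INTRODUCTION

Labels are usually the expensive part of a regression problem. Consider the model

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the $x_i$ lie on a $d$-dimensional manifold $\mathcal M$ and the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables. Zhang, Wang, Xiang and Nehorai [1] model $f$ by the Gaussian random field with heat kernel covariance (HGRF), and recover the kernel from unlabeled data. They suggest that few labels should suffice once the geometry is known. In their noiseless experiment, 32 random labels recover a function on a curve, while a Euclidean Gaussian kernel fails. They attribute this to the smaller entropy of the HGRF, but give no bound on the prediction error. We ask how much $n$ exact labels reveal about this field, and where they must be placed.

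Earlier work treats neighboring questions. Posterior contraction under noise is studied in [2, 3], and recovery of the heat kernel in [4, 5]. For exact data, general sampling theory resolves $m$ eigenfunctions with order $m\log m$ random points [6], or order $m$ selected points [7]. For the HGRF, the random-point result gives an error $\exp(-c(n/\log n)^{2/d})$, and it requires samples from all of $\mathcal M$.

Prediction from part of $\mathcal M$ leads to spectral inequalities, which bound a sum of eigenfunctions by its values on a subset. For open subsets they go back to Lebeau and Robbiano [8] and Jerison and Lebeau [9]. Building on Logunov [10] and Logunov and Malinnikova [11], Burq and Moyano [12] reached sets of dimension $d-\delta$ for some small $\delta>0$, even for Lipschitz metrics. Nodal sets show that $d-1$ is the natural limit. That limit was reached for the Euclidean Laplacian in [13], and a corresponding result for gradients of Euclidean harmonic functions is in [14]. Both settings are analytic. To our knowledge, the full range has not been obtained for smooth metrics when $d\ge2$.

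In this paper, we prove the spectral inequality in the full range on every closed smooth manifold, with a Remez-type dependence on the size of the set. The new step is a version of Logunov's simplex lemma that needs one vertex fewer. We deduce that, when the kernel is known, $n$ exact random labels reduce the variance to $e^{-(1+o(1))t\lambda_n}$ everywhere, provided their law charges no set of dimension at most $d-1$. Here $\lambda_n$ is the $n$th Laplace eigenvalue. Observing the first $n$ Fourier coefficients of $f$ would give the same exponent. We also treat sequentially chosen labels, noise and estimated kernels.

## 2. HEAT KERNEL

This section fixes the notation and states the two main theorems.

### 2.1. Posterior Variance

Throughout, $(\mathcal M,g)$ is smooth, compact, connected and without boundary, $d\ge1$, and $t>0$ is fixed. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$, with real orthonormal eigenfunctions $\varphi_j$. The HGRF is the centered Gaussian field with covariance

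$$p(t,x,x')=\sum_{j\ge0}e^{-t\lambda_j}\varphi_j(x)\varphi_j(x').$$

Its reproducing kernel Hilbert space $\mathcal H_t$ has the norm $\|\sum a_j\varphi_j\|_{\mathcal H_t}^2=\sum e^{t\lambda_j}a_j^2$. With $\omega_d$ the volume of the Euclidean unit ball, Weyl's law reads

$$t\lambda_n\sim\kappa\,n^{2/d},\qquad \kappa=\frac{4\pi^2t}{(\omega_d\operatorname{vol}\mathcal M)^{2/d}}. \tag{2}$$

Let $K=(p(t,x_i,x_j))_{i,j\le n}$ and $k_x=(p(t,x,x_i))_{i\le n}$. The posterior mean is $\hat f(x)=k_x^\top(K+\sigma^2I)^{-1}y$. The posterior variance has two standard dual expressions:

$$v_{n,\sigma}(x)=\min_{w\in\mathbb R^n}\{\mathcal Q_x(w)+\sigma^2|w|^2\}
=\sup\Big\{f(x)^2:\|f\|_{\mathcal H_t}^2+\sigma^{-2}\sum_if(x_i)^2\le1\Big\}, \tag{3}$$

where $\mathcal Q_x(w)=\|p(t,x,\cdot)-\sum_iw_ip(t,x_i,\cdot)\|_{\mathcal H_t}^2$. For exact labels we write $v_n=v_{n,0}$. The supremum then runs over functions in the unit ball that vanish at every $x_i$, and

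$$|f(x)-\hat f(x)|^2\le v_n(x)\,\|f\|_{\mathcal H_t}^2\qquad(f\in\mathcal H_t). \tag{4}$$

Thus $v_n$ controls both the Bayesian and the worst-case error.

Put $V_n=\operatorname{span}(\varphi_0,\dots,\varphi_{n-1})$. The bound $p(\tau,x,x)\le C\tau^{-d/2}$, used at $\tau=\min(t,1/\lambda_n)$, gives

$$\sum_{j\le n}\varphi_j(x)^2\le Cn,\qquad \sum_{j\ge k}e^{-t\lambda_j}\varphi_j(x)^2\le Cn\,e^{-t\lambda_k}\qquad(0\le k\le n,\ n\ge1). \tag{5}$$

Unnumbered constants $C$ may change from line to line.

### 2.2. The Weyl Law and the Remez Inequality

**Definition 1.** *A probability measure $\mu$ on $\mathcal M$ is $s$-Frostman if $\mu(B(x,r))\le C_\mu r^s$ for all balls. The Hausdorff content $H^s_\infty(E)$ is the infimum of $\sum r_i^s$ over countable covers of $E$ by balls of radii $r_i$.*

An $s$-Frostman measure satisfies $\mu\le C_\mu H^s_\infty$. The uniform law on any set of positive volume is $d$-Frostman.

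**Theorem 1.** *Assume $\sigma=0$. For every choice of $n$ points,*

$$\max_{\mathcal M}v_n\ge e^{-t\lambda_n}/\operatorname{vol}\mathcal M. \tag{6}$$

*Now let $x_1,x_2,\dots$ be independent with law $\mu$.*

*(a) Suppose that $\mu$ is $s$-Frostman for some $s>d-1$. There is $C=C(\mathcal M,t,\mu)$ such that, for $n\ge2$, with probability at least $1-n^{-2}$,*

$$\max_{\mathcal M}v_n\le\exp(-t\lambda_n+Cn^{1/d}\log n). \tag{7}$$

*For each fixed $x\in\mathcal M$, with probability at least $1-n^{-2}$,*

$$v_n(x)\ge\exp(-t\lambda_n-Cn^{1/d}\log n). \tag{8}$$

*(b) Suppose only that $\mu$ vanishes on Borel sets of Hausdorff dimension at most $d-1$. Then, almost surely,*

$$\lim_{n\to\infty}n^{-2/d}\log\max_{\mathcal M}v_n=-\kappa. \tag{9}$$

*(c) Every $\mathcal M$ carries a $(d-1)$-Frostman measure $\mu$ for which $\max v_n$ stays bounded away from zero.*

**Remark 1.** The constant $\kappa$ contains the volume of $\mathcal M$ and does not depend on $\mu$. In (a), the leading exponent is the same inside the labeled region and far from it. Part (b) covers every absolutely continuous law.

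**Theorem 2.** *Let $d-1<s\le d$. There is $C=C(\mathcal M,s)$ with the following property. If $\Lambda\ge1$ and $u=\sum_{\lambda_j\le\Lambda^2}a_j\varphi_j$, then for all $a\ge0$,*

$$H^s_\infty\big(\{|u|<e^{-a}\|u\|_{L^2}\}\big)\le Ce^{-a/(C\Lambda)}. \tag{10}$$

*Consequently, every $E\subset\mathcal M$ with $H^s_\infty(E)>0$ satisfies*

$$\max_{\mathcal M}|u|\le\Big(\frac{C}{H^s_\infty(E)}\Big)^{C\Lambda}\sup_E|u|. \tag{11}$$

**Remark 2.** Nodal sets rule out $s=d-1$. The functions $\sin^m(2\pi x^1)$ on a flat torus show that the exponent $\Lambda\log(C/H^s_\infty(E))$ has the right order.

## 3. GEOMETRY OF SUBLEVEL SETS

We now prove Theorem 2. The harmonic extension is as in [9], and the subdivision and recursion follow [10, 11]. The gain in dimension comes from Lemma 2.

### 3.1. Frequency

For a nonzero finite sum $u=\sum a_j\varphi_j$, put

$$U(x,y)=\sum a_j\cosh(\sqrt{\lambda_j}\,y)\varphi_j(x).$$

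This function is harmonic on $\mathcal M\times\mathbb R$, even in $y$, and equal to $u$ on $\mathcal M\times\{0\}$. Let $\mathbb B(x,r)$ be the geodesic ball in $\mathcal M\times\mathbb R$ centered at $(x,0)$. Define

$$h(x,r)^2=r^{-d}\int_{\partial\mathbb B(x,r)}U^2,\qquad
\mathcal N(x,r)=e^{C_*r}\,\frac{r\int_{\mathbb B(x,r)}|\nabla U|^2}{\int_{\partial\mathbb B(x,r)}U^2}.$$

We use the monotonicity theorem of Garofalo and Lin [15]. There are $C_*$ and $r_*\in(0,1)$, depending only on $\mathcal M$, such that the frequency $\mathcal N(x,\cdot)$ is nondecreasing on $(0,r_*]$, and

$$\log\frac{h(x,R)}{h(x,r)}=\int_r^Re^{-C_*\rho}\mathcal N(x,\rho)\frac{d\rho}{\rho}+O(1),\qquad 0<r\le R\le r_*. \tag{12}$$

The error bound depends only on $\mathcal M$. The definition of $h$ and interior elliptic estimates also give

$$h(x,r)\le C\max_{\partial\mathbb B(x,r)}|U|,\qquad \sup_{\mathbb B(x,\alpha r)}|U|\le C_\alpha h(x,r)\quad(0<\alpha<1). \tag{13}$$

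Fix finitely many charts in which Riemannian and coordinate lengths differ by a factor at most two. Fix compact subsets of these charts whose interiors cover $\mathcal M$. A *cube* will mean a half-open, axis-parallel coordinate cube in one of these compact sets. Its side length is denoted by $\ell(Q)$.

### 3.2. A Maximum Principle on the Exponential Scale

Let $g_k$ be metrics that converge smoothly to the Euclidean metric on compact subsets of $\mathbb R^{d+1}$. Let $U_k$ be $g_k$-harmonic on domains that exhaust $\mathbb R^{d+1}$, and let $N_k\to\infty$. Set

$$\Phi(z)=\sup\Big\{\limsup_kN_k^{-1}\log|U_k(z_k)|:z_k\to z\Big\}. \tag{14}$$

This function is upper semicontinuous.

**Lemma 1.** *Let $\psi$ be smooth near $z_*$, with $\nabla\psi(z_*)\ne0$, and put $\nu=\nabla\psi/|\nabla\psi|$. Suppose that $\Phi-\psi$ has a finite local maximum at $z_*$. Then, at $z_*$, some unit vector $e\perp\nu$ satisfies*

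$$\psi''(\nu,\nu)+\psi''(e,e)\ge0. \tag{15}$$

*Proof:* Suppose not. After adding a constant and $|z-z_*|^4$ to $\psi$, we may assume that the maximum is strict and equals zero.

We first derive Hörmander's Carleman estimate [16], to make its uniformity in $k$ explicit. Choose $b$ with $\psi''(e,e)<b<-\psi''(\nu,\nu)$ for all unit $e\perp\nu$. There are then $b_1,b_2>0$ such that, at $z_*$,

$$\psi''(\xi,\xi)<b|\xi|^2+b_1(\xi\cdot\nabla\psi)^2\quad(\xi\ne0),\qquad
\psi''(\nabla\psi,\nabla\psi)+b|\nabla\psi|^2<-b_2. \tag{16}$$

For large $k$, these inequalities hold on a fixed small closed ball $D$ about $z_*$, with all quantities computed in $g_k$. We also take $D$ so small that $\Phi<\psi$ on $D\setminus\{z_*\}$.

In the metric $g_k$, write $e^{-\tau\psi}\Delta e^{\tau\psi}=P_++P_-$, where

$$P_+=\Delta+\tau^2|\nabla\psi|^2,\qquad P_-=2\tau\nabla\psi\cdot\nabla+\tau\Delta\psi.$$

For real smooth $W$ supported inside $D$, integration by parts gives

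$$2\langle P_+W,P_-W\rangle=-4\tau\!\int\psi''(\nabla W,\nabla W)-4\tau^3\!\int\psi''(\nabla\psi,\nabla\psi)W^2+\tau\!\int(\Delta^2\psi)W^2.$$

We also have

$$\int|\nabla W|^2=\tau^2\!\int|\nabla\psi|^2W^2-\langle P_+W,W\rangle,\qquad
\|\nabla\psi\cdot\nabla W\|^2\le\tau^{-2}\|P_-W\|^2+C\|W\|^2.$$

Together with (16), these yield

$$2\langle P_+W,P_-W\rangle\ge(4b_2\tau^3-C\tau^2)\|W\|^2-\|P_+W\|^2-\frac{4b_1}{\tau}\|P_-W\|^2.$$

Hence, for all large $\tau$ and uniformly in large $k$,

$$\|W\|\le\|e^{-\tau\psi}\Delta(e^{\tau\psi}W)\|. \tag{17}$$

Take a cutoff $\chi$ supported inside $D$ and equal to one near $z_*$. Fix a compact neighborhood of $\operatorname{supp}\nabla\chi$ in $D\setminus\{z_*\}$. By (14) and compactness, there is $\gamma>0$ such that $|U_k|\le e^{N_k(\psi-2\gamma)}$ on this neighborhood for large $k$. Gradient estimates on balls of radius $1/N_k$ then give $|\nabla U_k|\le e^{N_k(\psi-\gamma)}$ on $\operatorname{supp}\nabla\chi$.

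Apply (17) with $\tau=N_k$ and $W=e^{-N_k\psi}\chi U_k$. Since $\Delta(\chi U_k)$ is supported in $\operatorname{supp}\nabla\chi$, we obtain $\|W\|\le Ce^{-\gamma N_k}$. On a small fixed ball about $z_*$, we have $\chi=1$ and $\psi\le\psi(z_*)+\gamma/2$. Interior estimates there imply $\Phi(z_*)\le\psi(z_*)-\gamma/2$, a contradiction. ∎

### 3.3. Flat Simplices

In dimension $d+1$, Logunov's simplex lemma [10] shows that the frequency cannot be almost maximal at all $d+2$ vertices of a nondegenerate simplex. We show that $d+1$ affinely independent points are already too many. This matters because all our points lie in the hypersurface $\{y=0\}$.

**Lemma 2.** *For every $w>0$ there are $L,N_0\ge1$ and $c,\rho_0\in(0,1)$, independent of $u$ and with $L\rho_0\le r_*$, such that the following holds. Suppose that $x_0,\dots,x_d$ lie in a cube of side $\rho\le\rho_0$, that $N\ge N_0$, and that*

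$$(1-c)N\le\mathcal N(x_j,\rho)\le\mathcal N(x_j,L\rho)\le N\qquad(0\le j\le d).$$

*Then $|\det(x_1-x_0,\dots,x_d-x_0)|<w\rho^d$.*

*Proof:* Otherwise there is a sequence of counterexamples with $L,N\to\infty$ and $c,L\rho\to0$. We omit its index.

*Step 1: the limit.* Center the coordinates at $x_0$, rescale by $\rho^{-1}$, and normalize $h(x_0,\rho)=1$. After passing to a subsequence and making a linear change of coordinates, the metrics converge to the Euclidean metric and $x_j\to v_j$. Here $v_0=0$, and $v_1,\dots,v_d\in\mathbb R^{d+1}$ are linearly independent.

Put $b_j=N^{-1}\log h(x_j,\rho)$, so $b_0=0$. By (12), for every fixed $r\ge1$,

$$N^{-1}\log h(x_j,r\rho)=b_j+\log r+o(1).$$

By (13), eventually $h(x_j,r\rho)\le C_r\,h(x_0,(r+|v_j|+2)\rho)$. Therefore

$$\limsup b_j\le\log\frac{r+|v_j|+2}{r}.$$

Letting $r\to\infty$ gives $\limsup b_j\le0$. Using (13) again, we find that the function (14) satisfies

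$$\Phi(z)\le\log\max(1,|z-v_j|)\quad(0\le j\le d),\qquad \max_{|z|=r}\Phi=\log r\quad(r\ge1). \tag{18}$$

*Step 2: a concave function on the remaining directions.* Let

$$\Gamma_\gamma=\{\omega\in S^d:\omega\cdot v_j\le\gamma\text{ for }1\le j\le d\}.$$

Let $e_*$ be a unit vector orthogonal to all the $v_j$, and put $\bar v=-\sum_jv_j$. On $\Gamma_0$ we have $\bar v\cdot\omega\ge0$, with equality only at $\pm e_*$. Choose $\delta>0$ such that $\bar v\cdot\omega\ge3\delta$ on $\Gamma_0\cap\{(e_*\cdot\omega)^2\le3/4\}$. Define

$$G(\omega)=\bar v\cdot\omega+\delta(e_*\cdot\omega)^2.$$

Its spherical Hessian satisfies

$$\nabla_S^2G\le\big[-\bar v\cdot\omega+\delta(2-4(e_*\cdot\omega)^2)\big]I.$$

The right side is at most $-\delta I$ throughout $\Gamma_0$. By compactness, there is $\gamma>0$ such that

$$\nabla_S^2G\le-\tfrac\delta2I\quad\text{on }\Gamma_\gamma. \tag{19}$$

*Step 3: touching $\Phi$ from above.* Write $z=e^\theta\omega$. Choose $T$ with $\delta T^2/8>2\|G\|_\infty$. Then choose $\theta_0$ so large that the annulus $\Omega=\{|\theta-\theta_0|\le T\}$ has inner radius greater than every $1+|v_j|$ and every $|v_j|^2/\gamma$. On $\Omega$ define

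$$\psi=\theta+\varepsilon Y,\qquad Y=G(\omega)+\tfrac\delta8(\theta-\theta_0)^2.$$

Perturbing the logarithmic weight is a standard device for Carleman estimates, as in [17]. Here the angular term $G$ supplies the required sign.

By (18), the maximum of $\Phi-\psi$ on the sphere $\theta=\theta_0$ is at least $-\varepsilon\|G\|_\infty$. On $\partial\Omega$ it is strictly smaller than this number.

If $z\in\Omega$ and $\omega\notin\Gamma_\gamma$, then $|z-v_j|^2\le|z|^2-\gamma|z|$ for some $j$. By (18), $\Phi\le\theta-\gamma'$ at all such points, with $\gamma'>0$ independent of $\varepsilon$. For small $\varepsilon$, the maximum of $\Phi-\psi$ on $\Omega$ is therefore finite and is attained at an interior point $z_*$ with $\omega\in\Gamma_\gamma$.

*Step 4: the contradiction.* At $z_*$, we have $|z|\nabla\psi=\omega+O(\varepsilon)$. Thus $\nabla\psi\neq0$ and $\nu=\omega+O(\varepsilon)$. Every unit $e\perp\nu$ is within $O(\varepsilon)$ of a unit $e_0\perp\omega$.

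Since $|z|^2\theta''=I-2\omega\otimes\omega$,

$$|z|^2[\theta''(\nu,\nu)+\theta''(e,e)]\le2-2(\omega\cdot\nu)^2=O(\varepsilon^2).$$

In polar coordinates,

$$|z|^2Y''(\omega,\omega)=Y_{\theta\theta}-Y_\theta,\qquad |z|^2Y''(e_0,e_0)=\nabla_S^2G(e_0,e_0)+Y_\theta.$$

By (19), it follows that

$$|z|^2[\psi''(\nu,\nu)+\psi''(e,e)]\le\varepsilon\big(\tfrac\delta4-\tfrac\delta2\big)+O(\varepsilon^2).$$

The error is uniform in $z_*\in\Omega$ and in $e$. For small $\varepsilon$, this contradicts Lemma 1. ∎

### 3.4. Counting Cubes

Fix $d-1<s'<s$. Divide a cube of side $\rho$ into $B^d$ equal cubes. The $\rho/B$-neighborhood of an affine hyperplane of $\mathbb R^d$ meets at most $C_dB^{d-1}$ of them. Choose an integer $B\ge2$ with $C_dB^{d-1}\le B^{s'}$, and apply Lemma 2 with $w=B^{-d}$.

By monotonicity, we may enlarge $L$ and decrease $\rho_0$ so that $L$ is a power of $B$, $L\ge4\sqrt d$, and $2L\rho_0\le r_*$. For cubes of side at most $\rho_0$, define

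$$\mathcal N(Q)=\sup_{x\in Q}\mathcal N(x,L\ell(Q)),\qquad m(Q)=\inf_{x\in Q}h(x,L\ell(Q)).$$

For any subcube $q\subset Q$, monotonicity and (12) give

$$\mathcal N(q)\le\mathcal N(Q),\qquad m(Q)\le C\big(\ell(Q)/\ell(q)\big)^{\mathcal N(Q)}m(q). \tag{20}$$

**Lemma 3.** *There are integers $A,J\ge2$ and $\ell_0\in(0,\rho_0]$, independent of $u$, such that the following hold for every cube $Q$ of side $\ell\le\ell_0$.*

*(i) Suppose that $\mathcal N(Q)\le N$ and $N\ge N_0$. Of the $A^d$ equal subcubes $q$ of $Q$, at most $A^s/4$ have $\mathcal N(q)>(1-c)N$.*

*(ii) Suppose that $\mathcal N(Q)\le N_0$. There are finitely many subcubes $q$, with $\ell(q)\ge\ell/J$ and $\sum\ell(q)^s\le\ell^s/2$, such that $|u|\ge m(Q)/J$ on the rest of $Q$.*

*Proof:* (i) Take $A=LB^j$, with $j$ to be chosen, and put

$$F=\{x\in Q:\mathcal N(x,\ell B^{-j})>(1-c)N\}.$$

Consider a subcube of side $\rho\ge\ell B^{-j}$. Its points in $F$ satisfy the frequency hypothesis of Lemma 2. They must therefore lie within $\rho/B$ of an affine hyperplane. Otherwise we could select $d+1$ of them in turn, each at distance greater than $\rho/B$ from the affine span of its predecessors, and their determinant would exceed $w\rho^d$.

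Apply this observation through $j$ successive subdivisions. At most $B^{js'}$ cubes of side $\ell B^{-j}$ meet $F$. Hence at most $L^dB^{js'}$ cubes of side $\ell/A$ meet $F$. For large $j$, this is at most $A^s/4$. Every other cube has $\mathcal N(q)\le(1-c)N$.

(ii) Suppose that there are counterexamples with $J\to\infty$ and $\ell\to0$. Rescale $Q$ to the unit cube, and normalize $h(x_Q,L\ell)=1$ at its center $x_Q$. Then $m(Q)\le1$.

By (13), a subsequence of the functions $U$ converges locally uniformly in the limiting ball of radius $L$. The limit is harmonic for a constant product metric and is even in $y$. It is nonzero, because (12) gives $h(x_Q,L\ell/2)\ge C^{-1}2^{-N_0}$.

Its restriction $u_\infty$ to $\{y=0\}$ is real analytic. It is not identically zero, since otherwise both Cauchy data would vanish. The zeros of $u_\infty$ in the closed unit cube thus form a compact set of dimension at most $d-1<s$.

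Consequently, finitely many subcubes with $\sum\ell(q)^s\le1/2$ cover the part of the unit cube in some neighborhood of this zero set. On the remainder, $|u_\infty|$ has a positive lower bound. By uniform convergence, these same subcubes satisfy (ii) far along the sequence, a contradiction. ∎

### 3.5. Proof of Theorem 2

For $a\in\mathbb R$, define

$$S(N,a)=\sup\ \ell(Q)^{-s}H^s_\infty\big(\{x\in Q:|u(x)|<e^{-a}m(Q)\}\big).$$

The supremum runs over all nonzero finite sums $u$ and all cubes with $\ell(Q)\le\ell_0$ and $\mathcal N(Q)\le N$. The function $S$ is nonincreasing in $a$ and is bounded by a constant $C_0$.

By Lemma 3(ii) and (20), there is $a_0>0$ such that $S(N_0,a)\le\frac12S(N_0,a-a_0)$ for $a\ge a_0$. Thus

$$S(N_0,a)\le2C_0\,2^{-a/a_0}\qquad(a\ge0). \tag{21}$$

Put $N_k=(1-c)^{-k}N_0$ and $F_k(z)=S(N_k,zN_k)$. By Lemma 3(i) and (20), there is $b>0$ such that

$$F_k(z)\le A^dF_{k-1}\Big(\frac{z-b}{1-c}\Big)+\frac14F_k(z-b)\qquad(k\ge1). \tag{22}$$

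Choose $\beta>0$ with $e^{\beta b}\le2$ and $\beta\le N_0(\log2)/a_0$. Then choose $z_0\ge0$ with $A^de^{-\beta(cz_0-b)/(1-c)}\le1/2$. We claim that

$$F_k(z)\le2C_0e^{-\beta(z-z_0)}\quad\text{for all }k\text{ and }z. \tag{23}$$

This is trivial for $z\le z_0$, and it follows from (21) for $k=0$. We use induction on $k$ and, for fixed $k$, induction on $z$ in steps of length $b$. For $z>z_0$, the right side of (22), divided by the right side of (23), is at most

$$A^de^{-\beta(cz-b)/(1-c)}+\tfrac14e^{\beta b}\le1.$$

This proves (23).

Now let $u$ be as in Theorem 2, with $\|u\|_{L^2}=1$. Since $\sum_{\lambda_j\le\Lambda^2}\varphi_j^2\le C\Lambda^d$, we have $|U|\le e^{C\Lambda}$ for $|y|\le1$. The spectral inequality for open sets [8, 9] states that

$$\|u\|_{L^2(\mathcal M)}\le e^{C_O\Lambda}\|u\|_{L^2(O)}$$

for each nonempty open $O\subset\mathcal M$. By compactness, the constant is uniform over balls of a fixed radius. With (13), this gives $h(x,L\ell_0)\ge e^{-C\Lambda}$ for all $x$. Applying (12) between $L\ell_0$ and $2L\ell_0$ then gives $\mathcal N(x,L\ell_0)\le C\Lambda$.

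Cover $\mathcal M$ by finitely many cubes of side $\ell_0$, decreasing $\ell_0$ at the outset if necessary. Each has $m(Q)\ge e^{-C\Lambda}$ and $\mathcal N(Q)\le N_k$ for some $N_k$ comparable to $\Lambda$. By (23),

$$H^s_\infty(\{|u|<e^{-a}\})\le C\,S(N_k,a-C\Lambda)\le Ce^{-a/(C\Lambda)}.$$

This is (10). If $\sup_E|u|<e^{-a}$, it forces $a\le C\Lambda\log(C/H^s_\infty(E))$. Together with $\max|u|\le e^{C\Lambda}$, this proves (11). ∎

## 4. HGRF FOR REGRESSION

We now turn Theorem 2 into prediction bounds. We write $R_n$ for a quantity $\exp(Cn^{1/d}\log n)$, whose constant may change from line to line.

### 4.1. Noiseless Data

The next lemma shows that random interpolation needs no oversampling, at the price of a factor $R_n$. Its proof uses the distance-to-span method from random matrix theory [18].

**Lemma 4.** *Let $\mu$ be $s$-Frostman with $s>d-1$, let $n\ge2$, and let $V\subset V_{n+1}$ be a fixed subspace of dimension $n$. With probability at least $1-n^{-2}$,*

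$$\|u\|_{L^2}\le R_n\max_{i\le n}|u(x_i)|\quad\text{for all }u\in V. \tag{24}$$

*The constant does not depend on $V$.*

*Proof:* Fix $i$ and condition on all $x_j$ with $j\ne i$. Some $u_i\in V$ of unit $L^2$ norm vanishes at these $n-1$ points. Apply (10) with $\Lambda\le Cn^{1/d}$ and with $a$ a large multiple of $n^{1/d}\log n$. The conditional probability that $|u_i(x_i)|<e^{-a}$ is at most $n^{-3}$.

With probability at least $1-n^{-2}$, there are therefore such functions with $|u_i(x_i)|\ge e^{-a}$ for every $i$. The functions $u_i/u_i(x_i)$ form a Lagrange basis of $V$, so $\|u\|_{L^2}\le ne^a\max_i|u(x_i)|$. ∎

*Proof of Theorem 1:* Given any $n$ points, some $u\in V_{n+1}$ of unit $L^2$ norm vanishes at all of them. It has $\|u\|_{\mathcal H_t}^2\le e^{t\lambda_n}$ and $\max u^2\ge1/\operatorname{vol}\mathcal M$. Now (3) gives (6).

(a) Assume (24) for $V=V_n$. For later use, we allow any $\sigma\ge0$. Let $f$ be admissible in (3), and write $f=u+r$, where $u$ is its projection onto $V_n$. By (5),

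$$\|r\|_\infty^2\le Cne^{-t\lambda_n},\qquad \|u\|_\infty^2\le Cn\|u\|_{L^2}^2.$$

Also $|u(x_i)|\le\sigma+\|r\|_\infty$. Hence (24) gives

$$\max_{\mathcal M}v_{n,\sigma}\le R_n(e^{-t\lambda_n}+\sigma^2)\quad\text{for all }\sigma\ge0. \tag{25}$$

The case $\sigma=0$ is (7).

For (8), use $V=\{u\in V_{n+1}:u(x)=0\}$. This space has dimension $n$, because $V_{n+1}$ contains the constants. On the event (24), some $u\in V$ equals one at every label and has $\|u\|_{L^2}\le R_n$. Then $f=1-u$ vanishes at the labels, $f(x)=1$, and $\|f\|_{\mathcal H_t}^2\le R_ne^{t\lambda_n}$. Apply (3).

(b) The set of points where

$$\liminf_{r\to0}\frac{\log\mu(B(x,r))}{\log r}\le d-1$$

has Hausdorff dimension at most $d-1$ [19, Ch. 2], so it is $\mu$-null. Therefore the sets

$$E_k=\{x:\mu(B(x,r))\le kr^{d-1+1/k}\text{ for all }0<r\le1\}$$

increase to a set of full measure.

For large $k$, the conditional law $\mu(\cdot\mid E_k)$ is $(d-1+1/k)$-Frostman. The labels that fall in $E_k$ form an independent sequence with this law, and their proportion tends to $\mu(E_k)$. Discarding the other labels can only increase the variance. By (7), (2) and the Borel–Cantelli lemma, almost surely

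$$\limsup_n n^{-2/d}\log\max v_n\le-\kappa\,\mu(E_k)^{2/d}.$$

Let $k\to\infty$ and combine this with (6).

(c) The function $\varphi_1$ changes sign. By Hopf's lemma it has a zero with nonzero gradient, so its zero set contains a piece of smooth hypersurface (a point if $d=1$). Let $\mu$ be normalized surface measure on a small such piece. Then (3) gives $v_n(x)\ge e^{-t\lambda_1}\varphi_1(x)^2$ for every $n$. ∎

The same predictor keeps the optimal exponent when its propagation time is chosen too large.

**Corollary 1.** *In the setting of Theorem 1(a), fix $0<t'\le t$. With probability at least $1-n^{-2}$, the predictor built with time $t$ satisfies*

$$\|f-\hat f\|_\infty\le R_ne^{-t'\lambda_n/2}\|f\|_{\mathcal H_{t'}}\quad\text{for all }f\in\mathcal H_{t'}.$$

*Here the constant may also depend on $t'$.*

*Proof:* Let $\|f\|_{\mathcal H_{t'}}=1$ and assume (24) for $V_n$. Let $u_0$ be the projection of $f$ onto $V_n$, and let $u\in V_n$ interpolate the labels. By (5) at time $t'$ and (24),

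$$\|u-u_0\|_{L^2}+\|f-u\|_\infty\le R_ne^{-t'\lambda_n/2}.$$

Hence $\|u\|_{\mathcal H_t}\le R_ne^{(t-t')\lambda_n/2}$. Since $f$ and $u$ have the same labels, it remains to apply (4) and (7) to $u$. ∎

**Remark 3.** The remainder in (7) cannot in general be $o(n^{1/d})$. On $\mathbb R/2\pi\mathbb Z$, take $n=2m$ labels in $[-1,1]$, and let $f(x)=\prod_i2\sin((x-x_i)/2)$. For $0\le j\le m$, its Fourier coefficients at frequencies $\pm(m-j)$ have modulus at most $n^j$. Thus $\|f\|_{\mathcal H_t}^2\le Ce^{tm^2}$, and

$$v_n(\pi)\ge C^{-1}(2\cos\tfrac12)^{2n}e^{-t\lambda_n}.$$

We do not know whether the factor $\log n$ in (7) is needed.

### 4.2. Sequentially Chosen Labels

Suppose that labels can be requested only in a set $E$. A common rule is to query the point of largest variance. Its general analysis [20] preserves exponential rates but loses a constant factor in the exponent. For the HGRF, nothing is lost.

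**Proposition 1.** *Let $E\subset\mathcal M$ be compact, with Hausdorff dimension greater than $d-1$. Take exact labels at points $x_{k+1}\in\arg\max_Ev_k$. Then (9) holds.*

*Proof:* We have $H^s_\infty(E)>0$ for some $s>d-1$. Put $\gamma_k=\max_Ev_k$. Applying (11) to a unit vector of $V_{k+1}$ that vanishes at the first $k$ labels gives

$$\log\gamma_k+t\lambda_k\ge-Cn^{1/d}\qquad(0\le k\le n). \tag{26}$$

By Schur complements, $\det K=\prod_{k<n}\gamma_k$. By (5), $K$ is the sum of a matrix of rank at most $k$ and a positive semidefinite matrix of trace at most $Cn^2e^{-t\lambda_k}$. This bounds its $(k+1)$st largest eigenvalue, so

$$\sum_{k<n}(\log\gamma_k+t\lambda_k)\le Cn\log n. \tag{27}$$

Fix $\varepsilon\in(0,1)$. By (26) and (27), for large $n$ some $k\in[(1-\varepsilon)n,n)$ has $\log\gamma_k+t\lambda_k\le C_\varepsilon n^{1/d}$. Since $\gamma_n\le\gamma_k$ and $\varepsilon$ is arbitrary,

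$$\limsup_n n^{-2/d}\log\gamma_n\le-\kappa.$$

Finally, split an admissible $f$ in (3) as $u+r$, as before. Then $\sup_E|u|\le\sqrt{\gamma_n}+\|r\|_\infty$. By (5) and (11), $\max_{\mathcal M}v_n\le R_n(\gamma_n+e^{-t\lambda_n})$. Together with (6), this proves (9). ∎

### 4.3. Noisy Data and Estimated Kernels

**Proposition 2.** *Let the label locations be independent with an $s$-Frostman law, $s>d-1$. Suppose that $\sigma_n^2/n\to0$, and put $\varepsilon_n=e^{-t\lambda_n}+\sigma_n^2/n$. Then*

$$\frac{\log\max_{\mathcal M}v_{n,\sigma_n}}{\log\varepsilon_n}\to1\quad\text{in probability.}$$

*Proof:* Constant functions in (3) give $v_{n,\sigma}\ge(\operatorname{vol}\mathcal M+n/\sigma^2)^{-1}$. With (6) and $v_{n,\sigma}\ge v_n$, this yields $\max v_{n,\sigma_n}\ge\varepsilon_n/C$.

Let $m\le n$ be the least index with $e^{-t\lambda_m}\le\varepsilon_n$. Then $m\to\infty$, and (2) gives $\log R_m=o(\log(1/\varepsilon_n))$. Form $\lfloor n/m\rfloor$ disjoint blocks of $m$ labels. By Markov's inequality, with probability at least $1-2m^{-2}$, at least half of them satisfy (24) for $V_m$.

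For any admissible $f$, one of these blocks has $\sum f(x_i)^2\le4m\sigma_n^2/n$. The proof of (25), applied to that block, gives $\|f\|_\infty^2\le R_m\varepsilon_n$. ∎

In [1], the kernel is estimated from unlabeled points. The next statement applies to any positive semidefinite estimate.

**Corollary 2.** *In the setting of Theorem 1(a), the following holds with probability at least $1-n^{-2}$. Let $\tilde p$ be a positive semidefinite kernel on a set $X\subset\mathcal M$ containing the labeled points, with $|\tilde p-p(t,\cdot,\cdot)|\le\delta$ on $X\times X$ for some $\delta>0$. Let $\tilde f$ be the predictor computed from exact labels with kernel $\tilde p$ and regularizer $\sigma^2=(n+1)\delta$. Then*

$$\sup_X|f-\tilde f|^2\le R_n(e^{-t\lambda_n}+\delta)\|f\|_{\mathcal H_t}^2\quad\text{for all }f\in\mathcal H_t.$$

*Proof:* Let $\tilde{\mathcal Q}_x$ be the quadratic function in (3) formed with $\tilde p$. We have

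$$|\tilde{\mathcal Q}_x(w)-\mathcal Q_x(w)|\le\delta(1+\|w\|_1)^2\le\sigma^2(1+|w|^2).$$

The weights $\tilde w$ of the predictor minimize $\tilde{\mathcal Q}_x(w)+\sigma^2|w|^2$. Therefore $\mathcal Q_x(\tilde w)\le v_{n,\sqrt2\sigma}(x)+2\sigma^2$. Apply (25) and the Cauchy–Schwarz inequality. ∎

**Remark 4.** If unlabeled data give the kernel to accuracy $\delta$, as in [4], then order $(\log(1/\delta))^{d/2}$ exact labels, drawn uniformly from any fixed ball, give squared error $\delta^{1-o(1)}$ on the entire data set with probability tending to one.

## 5. COMPARISONS

We close with two comparisons, one with other kernels and one with regular designs.

### 5.1. Euclidean Kernels

The following bound gives a precise form to the entropy comparison in [1]. It covers the Gaussian and Matérn kernels.

**Proposition 3.** *Let $\mathcal M\subset\mathbb R^D$. Consider a stationary Gaussian field on $\mathbb R^D$ whose spectral density is bounded below by a positive constant near zero. After exact observations at any $n\ge2$ points, its largest posterior variance on $\mathcal M$ is at least $\exp(-Cn^{1/d}\log n)$.*

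*Proof:* Choose coordinates in which the projection of $\mathcal M$ onto the first $d$ coordinates contains $[0,b]^d$. Put $m=\lceil n^{1/d}\rceil$ and $\eta=\eta_0/m$, with $\eta_0$ small and fixed. Since $(m+1)^d>n$, there is a polynomial $P$ of degree at most $m$ in each variable, with unit coefficient vector, such that

$$F(x)=P(e^{i\eta x^1},\dots,e^{i\eta x^d})\prod_{l=1}^D\frac{\sin(\eta x^l/2)}{\eta x^l/2}$$

vanishes at the labels. Its Fourier transform is supported on disjoint cubes of side $\eta$ near zero. Its norm in the complexified reproducing kernel Hilbert space is therefore at most $C\eta^{-D/2}$.

On the grid $(b/m)\{0,\dots,m\}^d$, distinct values of $e^{i\eta x^l}$ are at least $1/(Cm^2)$ apart. Lagrange interpolation shows that $|P|\ge(Cm^2)^{-dm}$ at some grid point. The last product is at least $1/2$ on $\mathcal M$ if $\eta_0$ is small. Apply the analogue of (3) to the real and imaginary parts of $F$. ∎

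This comparison scores each field under its own prior. It does not say that the HGRF is better for every target function.

### 5.2. Lattice Designs

Let $\mathcal M=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let the labeled points form a subgroup of order $n$, such as a regular grid. The characters that are trivial on this subgroup form a sublattice of $\mathbb Z^d$ of index $n$. It contains a vector $k\ne0$ with $\omega_d(|k|/2)^d\le\varrho_dn$, where $\varrho_d<1$ is the largest density of a lattice sphere packing.

Write $k=a-b$ with $a,b\in\mathbb Z^d$ and $|a|,|b|\le|k|/2+\sqrt d$. The function $e^{2\pi ia\cdot x}-e^{2\pi ib\cdot x}$ vanishes at every label. By (3),

$$\max v_n\ge\exp\big(-(\varrho_d^{2/d}+o(1))\,\kappa\,n^{2/d}\big).$$

Compare this with (9). For large $n$ and exact labels, uniform random points in one small ball give an exponentially smaller maximal variance than every such design spread over the whole torus.

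## 6. CONCLUSION

We have shown that, with a known heat kernel and exact labels, the learning curve of the HGRF on a closed smooth manifold follows Weyl's law. Its exponent is optimal and is the same for every sampling law that charges no set of dimension at most $d-1$. The proof rests on a Remez inequality for eigenfunction sums that holds down to this sharp threshold. The statements are asymptotic, and their constants depend on the labeled set. Finding the exact second-order term, where the position of the labels does matter, remains open.
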